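# Approximate Order-Embeddings for Multidimensional Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The componentwise ordering of $n$ points in $d$-dimensional space can be represented by a directed acyclic graph (dag) with $O(n\log^{d-1}n)$ edges, and $\Omega(n\log n)$ edges can be necessary even in the plane. We ask how many edges are needed if isotonic regression on the dag need only be correct to within average error $\epsilon$, for all data values in $[0,1]$. For $d=2$ and $d=3$ we show that $O(n\log^{d-1}(1/\epsilon))$ edges suffice for arbitrary points and weights, and that for $d=2$ this is optimal. For $d\ge4$ and small fixed $\epsilon$, some point sets require $n(\log n)^{\lfloor d/2\rfloor-1-o(1)}$ edges, while $n(\log n)^{d-3+o(1)}$ always suffice. Thus linearly many constraints always suffice for approximate regression if and only if there are at most three independent variables. With four, the worst case is $n(\log n)^{1\pm o(1)}$.

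**Keywords:** isotonic regression, multidimensional ordering, order-embedding, shallow cutting, induced matching

## 1 Introduction

For points $x,y$ in $d$-dimensional space, write $x\le y$, and say that $y$ *dominates* $x$, if $x_i\le y_i$ for every $i$. Let $V$ be a set of $n$ such points, with nonnegative weights $w$ of total $W$. A function $g$ on $V$ is *isotonic* if $u\le v$ implies $g(u)\le g(v)$. A function on a dag is isotonic if it does not decrease along any edge. Given data values $f$ and $1\le p<\infty$, an *$L_p$ isotonic regression* is an isotonic $g$ minimizing

$$\mathrm{err}_p(g)=\sum_{v\in V}w(v)\,|f(v)-g(v)|^p .$$

The ordering of $V$ can have $\Theta(n^2)$ constraints, none implied by the others. Stout [15] avoided this by adding vertices of weight zero. His condensed rendezvous dag has $O(n\log^{d-1}n)$ edges and is an *order-embedding*: for distinct $u,v\in V$ it has a path from $u$ to $v$ exactly when $u\le v$. Later regression algorithms also use this dag [13]. Stout proved that its size is optimal for $d=2$.

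His lower bound depends on every pair being represented, even one whose omission has almost no effect on any regression. We ask whether the logarithms remain when a small average error is allowed. Call a dag $G$, whose vertices include $V$, an *$\epsilon$-embedding* of $(V,w)$ if it has two properties:

- **E1.** For $u,v\in V$, if $G$ has a path from $u$ to $v$ then $u\le v$.
- **E2.** For every isotonic $g:G\to[0,1]$ there is an isotonic $g'$ on $V$ with $\sum_{v\in V}w(v)|g(v)-g'(v)|\le\epsilon W$.

Thus $G$ imposes no false constraints, and a function obeying its constraints is close to one obeying them all. The dag does not depend on the data values. Section 2 shows that regression on $G$ approximates regression on $V$ for all values in $[0,1]$ and all finite $p$. Throughout, $0<\epsilon\le1/2$.

The worst-case numbers of edges are as follows. The last two columns are proved here. The lower bounds use unit weights and hold for $1/n\le\epsilon\le1/64$.

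| $d$ | order-embedding [15] | $\epsilon$-embedding, upper bound | $\epsilon$-embedding, lower bound |
|---|---|---|---|
| $2$ | $\Theta(n\log n)$ | $O(n\log(1/\epsilon))$ | $\Omega(n\log(1/\epsilon))$ |
| $3$ | $O(n\log^2n)$ | $O(n\log^2(1/\epsilon))$ | $\Omega(n\log(1/\epsilon))$ |
| $\ge4$ | $O(n\log^{d-1}n)$ | $O(n\log^{d-3}n\,\log^2(\epsilon^{-1}\log n))$ | $n(\log n)^{\lfloor d/2\rfloor-1-o(1)}$ |

The upper bounds come from repeatedly replacing the points by a much smaller weighted set, using the reductions of Section 3. Section 4 does this for two and three dimensions. In three dimensions, comparable pairs are routed through surfaces made of few rectangles, leaving only planar problems and chains. Section 5 treats higher dimensions, where the obstacle is a collection of large induced matchings in the ordering. Section 6 notes what remains open, and the Appendix proves the planar lower bound.

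## 2 Background

Berman et al. [4] studied exact embeddings with short paths, under the name Steiner transitive-closure spanners. They showed that paths of length 2 need $\Theta(n\log^dn)$ edges in the worst case. We know of no earlier study of approximate embeddings of multidimensional orderings.

For points in a grid, approximation is well understood: one can coarsen each coordinate to a number of values independent of $n$ (see [6]). This fails for arbitrary points, since all of them may lie in cells cut by the boundary of a single level set.

The nearest existing notion is the *matching cover* of Goel, Kapralov and Khanna [12]. This is a subgraph of a bipartite graph which preserves, to within $\epsilon n$, the largest matching between any two vertex sets. They showed that its size is governed by Ruzsa–Szemerédi graphs, which are unions of many large induced matchings. Fischer et al. [11] constructed such graphs with matchings of linear size. Neither paper restricts the dimension.

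A change between dimensions 3 and 4 is known for a different quantity, the number of edges in a dominance graph containing no $K_{k,k}$. For fixed $k$ it is linear when $d=3$ and can be superlinear when $d=4$ [3, 7, 8, 9]. The upper bound there does not apply to orderings with large complete bipartite subgraphs, and the lower bound counts pairs that an approximation might be able to omit. However, shrinking both sides of a 3-dimensional problem with shallow cuttings, so that the costs form a geometric series, is an idea of Chan and Har-Peled [8] which also appears below.

For sets $X,Y$ of weighted points, a *cover* is a set containing at least one point of every pair $(a,b)\in X\times Y$ with $a\le b$. Let $\kappa(X,Y)$ be the least weight of a cover. The following uses the standard connections between isotonic functions, vertex covers and thresholds [5, 11, 15].

**Proposition 1** *Let $G$ satisfy E1.*

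*a) $G$ is an $\epsilon$-embedding iff $\kappa(X,Y)\le\epsilon W$ for all disjoint $X,Y\subseteq V$ with no path from $X$ to $Y$.*

*b) Suppose $G$ is an $\epsilon$-embedding and the data values are in $[0,1]$. Let $g_G$ and $g_V$ be $L_p$ isotonic regressions on $G$ and on $V$. Then*

$$\mathrm{err}_p(g_G)\le\mathrm{err}_p(g_V)\le\mathrm{err}_p(g_G)+p\epsilon W.$$

*For $p=2$, moreover, $\sum_{v\in V}w(v)(g_G(v)-g_V(v))^2\le2\epsilon W$.*

**Proof:** For a), first assume E2. Let $g$ be the indicator of the vertices reachable from $X$, including $X$, and let $g'$ be as in E2. For $t\in[0,1)$, the points where $g$ differs from the indicator of $g'>t$ form a cover. Its weight, averaged over $t$, is at most $\epsilon W$.

Conversely, let $g:G\to[0,1]$ be isotonic. For $t\in[0,1)$ there is no path from $X_t=\{v\in V:g(v)>t\}$ to $V\setminus X_t$. For each of these finitely many pairs of sets fix a cover $Z_t$ of weight at most $\epsilon W$. The set $U_t$ of points dominating a point of $X_t\setminus Z_t$ agrees with $X_t$ outside $Z_t$. Hence E2 holds with $g'(v)$ equal to the measure of $\{t:v\in U_t\}$.

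For b), any isotonic function on $V$ extends to $G$. Give an added vertex the largest value among the points of $V$ that reach it, or the minimum value if none does. By E1 the extension is isotonic, which proves the first inequality.

For the second, truncation lets us assume that $g_G$, and the $g'$ which E2 provides for it, take values in $[0,1]$. Since $|x|^p$ is $p$-Lipschitz on $[-1,1]$, we have $\mathrm{err}_p(g')\le\mathrm{err}_p(g_G)+p\epsilon W$.

Finally, for $p=2$ the function $g_G$ is the projection of $f$ onto a convex set containing $g_V$. Their squared distance is therefore at most $\mathrm{err}_2(g_V)-\mathrm{err}_2(g_G)$. $\square$

An *orthant* is the set of all points dominated by one point, its *apex*. The constructions use two published results, both of which have polynomial-time algorithms.

- **Rendezvous dags** [15]. Any $N\ge2$ points in $d$-space, $d\ge2$, have an order-embedding with $O(N\log^{d-1}N)$ edges.
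- **Shallow cuttings** [1, 2]. Let $S$ consist of $N$ points in 3-space, and let $Q$ be a finite set of points each dominating at most $k$ points of $S$. Then $Q$ can be covered by $O(1+N/k)$ orthants, each containing $O(k)$ points of $S$.

The second result allows ties and repeated points in $S$. Lowering the points of $S$ by tiny distinct amounts does not change which of them a point of $Q$ dominates, and removes none from any orthant.

## 3 Reductions

A *problem* $(A,B)$ consists of finite collections of weighted points, the *sources* $A$ and the *sinks* $B$. Several points may have the same position. The *size* of the problem is $|A|+|B|$ and its *weight* is the total weight. A pair $(a,b)\in A\times B$ is *comparable* if $a\le b$.

A *reduction* of $(A,B)$ to $(A',B')$ with *loss* $\lambda$ is a dag containing $A,B,A',B'$ as disjoint sets of vertices, such that:

1. $A\cup B'$ has no incoming edges, $B\cup A'$ has no outgoing edges, and there is no path from $B'$ to $A'$.
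2. If there is a path from $x\in A\cup B'$ to $y\in B\cup A'$ then $x\le y$.
3. Suppose there is no path from $X\subseteq A$ to $Y\subseteq B$. Let $X'\subseteq A'$ be the points reachable from $X$, and $Y'\subseteq B'$ the points that reach $Y$. Then $\kappa(X,Y)\le\kappa(X',Y')+\lambda$.

A *network* is a reduction to the empty problem.

Reductions can be composed by joining them along $A'$ and $B'$. If the combined dag has no path from $X$ to $Y$ then the second dag has none from $X'$ to $Y'$, so the losses add. The definition is also symmetric: negating all coordinates and reversing all edges exchanges sources and sinks.

To obtain an embedding of $V$, replace each coordinate by its rank, breaking ties by the lexicographic order of the points. This preserves the ordering. For each $v\in V$ put a sink at $v$ and a source at $v+(\frac12,\ldots,\frac12)$, both of weight $w(v)$. The source of $u$ and the sink of $v$ are comparable iff $u\le v$ and $u\ne v$.

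Take a network with loss $\epsilon W$ for this problem, and identify the source and sink of each $v$ with $v$. A path between points of $V$ breaks into source-to-sink paths, so the resulting graph is acyclic and satisfies E1. By Proposition 1 it is an $\epsilon$-embedding. It therefore suffices to construct networks.

### 3.1 Splitting and Rounding

A *copy* of a source $a$ is a new source of the same weight at a position $\ge a$. A copy of a sink $b$ is a new sink of the same weight at a position $\le b$. A *splitting* of $(A,B)$ is a list of disjoint problems $(A_i,B_i)$ made of copies, such that every comparable pair has comparable copies in some $(A_i,B_i)$. When we place a point in a subproblem without moving it, we mean a copy at the same position.

**Lemma 2** *Suppose each problem $(A_i,B_i)$ in a splitting of $(A,B)$ reduces to $(A_i',B_i')$ with loss $\lambda_i$. Then $(A,B)$ reduces to $(\bigcup A_i',\bigcup B_i')$ with loss $\sum\lambda_i$, using one additional edge per copy.*

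**Proof:** Take the disjoint union of the reductions. Add edges from each source to its copies, and to each sink from its copies. Conditions 1 and 2 are immediate.

Given $X,Y$ with no path between them, let $X_i,Y_i$ be their copies in the $i$th problem. There is no path from $X_i$ to $Y_i$, and

$$\kappa(X,Y)\le\sum_i\kappa(X_i,Y_i)\le\sum_i\big(\kappa(X_i',Y_i')+\lambda_i\big)\le\kappa(X',Y')+\sum_i\lambda_i .$$

The first inequality holds because the originals of covers of all the $(X_i,Y_i)$ together cover $(X,Y)$. The last holds because a cover of $(X',Y')$ contains disjoint covers of the $(X_i',Y_i')$. $\square$

**Lemma 3** *A problem of size $N\ge2$ has a network with loss $0$ and*

*a) $O(N\log^{d-1}N)$ edges;*

*b) $O(N\log^2k)$ edges, if $d=3$ and each sink dominates at most $k$ sources, $k\ge2$.*

**Proof:** For a), break ties in every coordinate with sources before sinks, which does not change the comparable pairs. Build a rendezvous dag on copies of the points, and attach each original to its copy by one edge.

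For b), use a) if $N\le k$. Otherwise cover the sinks by a shallow cutting of the sources, and assign each sink to one orthant containing it. Divide the sinks of each orthant into as few batches of at most $k$ as possible, and pair each batch with the sources in its orthant. This is a splitting into $O(N/k)$ problems of size $O(k)$. Apply a) to each. $\square$

The next lemma is the only place where loss is introduced. A *chain* is a collection of points that can be arranged as $a^1\le a^2\le\cdots$.

**Lemma 4** *Let $q$ be a positive integer, and let $A$ be partitioned into $c$ chains. Then $(A,B)$ reduces to a problem with the same sinks, at most $cq$ sources, and the same weight. The reduction has $|A|+|B|$ edges and loss $w(A)/q$.*

**Proof:** Scan a chain of weight $\omega$ upward, ending a block as soon as the block's weight exceeds $\omega/q$. This gives at most $q$ blocks. Without its last point, each has weight at most $\omega/q$.

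For each block make a new source at the position of its last point, with the weight of the block and an incoming edge from each member. Give each sink an incoming edge from a duplicate.

Let $X,Y$ be given, and let $Z'$ be a minimum cover of $(X',Y')$. Form $Z$ from:

- the sinks in $Z'$;
- all members of blocks in $Z'$;
- in each chain, all but the last point of the first block belonging to $X'\setminus Z'$, if there is one.

Then $w(Z)\le w(Z')+w(A)/q$. Every $a\in X\setminus Z$ dominates a new source in $X'\setminus Z'$, so no sink in $Y\setminus Z$ dominates $a$. Hence $Z$ is a cover. $\square$

### 3.2 Iteration

For an integer $q\ge2$, a *$q$-step* for a problem of size $N$ and weight $W$ is a reduction with

- $O(N\log^{d-1}q)$ edges and loss $O(W(\log q)/q)$,
- to a problem of size $O(N/q)$ and weight $O(W\log q)$.

**Lemma 5** *Let $d\in\{2,3\}$. Suppose every problem has a $q$-step for every $q$, with the same implied constants. Then every problem of size $N$ and weight $W$ has a network with loss $\epsilon W$ and $O(N\log^{d-1}(1/\epsilon))$ edges.*

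**Proof:** There is a constant $q^*$ such that, for $q\ge q^*$, a $q$-step has loss at most $q^{-3/4}W$, and its result has size at most $N/8$ and weight at most $q^{1/4}W$. Let $q_0=\max\{q^*,\lceil4/\epsilon^2\rceil\}$ and $q_{i+1}=q_i^2$. Apply steps with parameters $q_0,q_1,\ldots$ until the problem is empty.

Since $q_0\cdots q_{i-1}<q_i$, the weight before step $i$ is at most $q_i^{1/4}W$. The total loss is thus at most $W\sum_iq_i^{-1/2}\le2Wq_0^{-1/2}\le\epsilon W$. Step $i$ uses $O(8^{-i}N(2^i\log q_0)^{d-1})$ edges, and these bounds decrease geometrically. $\square$

## 4 Two and Three Dimensions

**Theorem 6** *Any weighted set of $n$ points in $d$-dimensional space has an $\epsilon$-embedding, constructible in polynomial time, with*

*a) $O(n\log(1/\epsilon))$ edges if $d=2$;*

*b) $O(n\log^2(1/\epsilon))$ edges if $d=3$.*

By Lemma 5 it is enough to give $q$-steps. Section 4.1 does this for the plane. Sections 4.2 and 4.3 do it for 3-space, using the planar networks as a subroutine. Each operation described takes polynomial time.

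### 4.1 The Plane

**Proof of Theorem 6 a):** If $N\le q^2$, use Lemma 3 a). Otherwise sort the points by first coordinate, with sources first on ties, and cut the list into $\lceil N/q^2\rceil$ slabs of at most $q^2$ points. Each slab is a subproblem, solved without loss by Lemma 3 a). This takes $O(N\log q)$ edges in all.

In any other comparable pair, the source is in an earlier slab than the sink. Copy each source to the largest first coordinate in its slab, and each sink to the smallest first coordinate in its slab, keeping the second coordinates. All such pairs remain comparable, so one further subproblem consisting of these copies completes the splitting.

In this subproblem the sources form $O(N/q^2)$ chains, as do the sinks. Applying Lemma 4 to each side leaves size $O(N/q)$ and weight $W$, with loss $W/q$. $\square$

### 4.2 Crossing a Surface

Let $D$ be a union of $t$ orthants in 3-space. We consider comparable pairs with the source in $D$ and the sink outside it. For $a\in D$, call a sink $b\ge a$ *high for $a$* if

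$$(a_1,b_2,b_3),\qquad(b_1,a_2,b_3),\qquad(b_1,b_2,a_3)$$

are all outside $D$.

**Lemma 7** *For each $a\in D$ there are at most three points outside $D$, each dominating $a$, such that every sink which is high for $a$ dominates one of them.*

**Proof:** List the high sinks by increasing first coordinate. All are outside $D$. If there are none there is nothing to prove, and if their coordinatewise minimum is outside $D$ then that point suffices.

Otherwise let $j$ be least such that the coordinatewise minimum $\mu$ of the first $j$ sinks is in $D$. The minimum of the first $j-1$ is outside $D$, and serves for those sinks.

Among the first $j$, choose $b'$ and $b''$ with $b_2'=\mu_2$ and $b_3''=\mu_3$. Let $b$ be in position $j$ or later. Then $b_2\ge\mu_2$ or $b_3\ge\mu_3$, since otherwise $(a_1,b_2,b_3)\le\mu$ would be in $D$. Also $b_1\ge b_1'$ and $b_1\ge b_1''$. Therefore $b$ dominates $(b_1',b_2',a_3)$ or $(b_1'',a_2,b_3'')$. Both points are outside $D$ because $b'$ and $b''$ are high. $\square$

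If an axis-parallel line meets $D$, call its greatest point in $D$ its *exit*. The exits of lines in the third direction can be partitioned into at most $2t$ rectangles

$$(x_0,x_1]\times(y_0,y_1]\times\{z\},\tag{1}$$

where $x_0$ and $y_0$ may be $-\infty$. This follows from a standard sweep. Insert the projections of the orthants in order of decreasing third coordinate of the apex, maintaining the staircase that bounds their union. Cut each newly covered region by lines of constant first coordinate through the staircase corners being removed. The number of rectangles created is at most one more than the number of corners removed, and each corner is removed once.

Doing this in all three directions gives at most $6t$ rectangles, called *faces*. Define copies of the points as follows.

- A source $a\in D$ has at most six *face copies*. Three are the exits of the axis-parallel lines through $a$. For each point $u$ of Lemma 7, move from $a$ to $u$ one coordinate at a time, and take the exit at which this path leaves $D$.
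- A sink $b\notin D$ has at most three face copies, the exits of the axis-parallel lines through $b$ that meet $D$.
- Each face copy is assigned to its face, in the direction of the line that defined it.
- A face copy $s$ of a source, on the face (1), has *side copies* $(x_1,s_2,z)$ and $(s_1,y_1,z)$. A face copy $s$ of a sink has side copies $(x_0,s_2,z)$ and $(s_1,y_0,z)$, omitting infinite ones. The other directions are treated in the same way.

All of these are copies in the sense of Section 3.1, and all lie in $D$. The side copies of the sources lie on $O(t)$ axis-parallel lines, so they form $O(t)$ chains. The same holds for the sinks.

**Lemma 8** *If $a\in D$, $b\notin D$ and $a\le b$, then at least one of the following holds:*

*i) $a$ and $b$ have comparable face copies assigned to the same face;*

*ii) $b$ dominates a side copy of $a$;*

*iii) a side copy of $b$ dominates $a$.*

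**Proof:** Suppose $b$ is high for $a$. Then it dominates a face copy $s$ of $a$, say on the face (1). If $(b_1,b_2,z)$ is on this face, it is a face copy of $b$ and i) holds. Otherwise $b_1>x_1$ or $b_2>y_1$, which gives ii).

Suppose $b$ is not high, say $(b_1,b_2,a_3)\in D$. Then the face copy of $b$ in the third direction dominates $a$. Let (1) be its face. If $(a_1,a_2,z)$ is on this face, it is a face copy of $a$ and i) holds. Otherwise $a_1\le x_0$ or $a_2\le y_0$, which gives iii). $\square$

### 4.3 Layers

Lemma 8 is useful when $t$ is much smaller than the number of points. Repeated shallow cuttings supply suitable surfaces.

**Lemma 9** *Let $2\le h\le k$. Any $N$ sources in 3-space can be partitioned into at most $N/h$ chains and fewer than $h$ layers $A_1,A_2,\ldots$, with associated sets $D_1,D_2,\ldots$, so that:*

- *$D_j$ is a union of $O(1+N/k)$ orthants;*
- *$A_j$ lies in $D_j$ and outside all earlier $D_i$;*
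- *each point of $D_j$ dominates $O(k)$ sources of $A_j$.*

**Proof:** Remove chains of $h$ sources until none remains. Then, for $j=1,2,\ldots$, take a shallow cutting of the remaining sources which covers those dominating at most $k$ remaining sources. Let $D_j$ be the union of its orthants, and remove the set $A_j$ of remaining sources in $D_j$.

A minimal remaining source dominates only the sources at its own position. These form a chain, so there are fewer than $h\le k$ of them. Each round therefore removes all minimal sources and shortens the longest chain. $\square$

We first handle problems in which one side is already small.

**Lemma 10** *A 3-dimensional problem with $N$ sources, $M$ sinks and weight $W$ reduces to one of size $O(M+N/q+q^3)$ and weight $O(W)$. The reduction has $O((N+q^2M)\log^2q)$ edges and loss $O(W/q)$.*

**Proof:** Apply Lemma 9 with $h=q^2$ and $k=q^4$. For each $j$, make the copies of Section 4.2 for the set $D_j$, the sources $A_j$, and the sinks outside $D_j$.

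Let $B_j$ consist of the sinks in $D_j$ and the face copies of the other sinks. Every point of $B_j$ is in $D_j$, so Lemma 3 b) applies to $(A_j,B_j)$. These problems have total size $O(N+q^2M)$. They account for all comparable pairs whose source is in a layer, except those in case ii) of Lemma 8, because in cases i) and iii) a face copy of the sink dominates the source.

Let $A^*$ consist of the chains from Lemma 9 and all side copies of sources. Then $(A^*,B)$ completes the splitting. The set $A^*$ has size $O(N)$ and weight $O(W)$, and the number of its chains is

$$O\big(N/h+h(1+N/k)\big)=O(N/q^2+q^2).$$

Apply Lemma 4. $\square$

**Proof of Theorem 6 b):** We give a $q$-step for a problem $(A,B)$ of size $N$ and weight $W$. If $N\le q^9$, use Lemma 3 a). Otherwise apply Lemma 9 with $h=q^3$ and $k=q^9$.

Define the *level* of a point to be the least $j$ for which it is in $D_j$, or one more than the number of layers if there is none. Sources in $A_j$ have level $j$. If $a\le b$, the level of $a$ is at most that of $b$.

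Build a balanced binary tree with the levels as its leaves, in order. Consider an internal node whose left subtree ends at level $j$. Make the copies of Section 4.2 for

- the set $D=D_1\cup\cdots\cup D_j$,
- the layers in the left subtree, which lie in $D$, and
- the sinks with levels in the right subtree, which lie outside $D$.

As in the rendezvous dag, a comparable pair with different levels and its source in a layer is considered at the least common ancestor of the levels. Each point takes part at $O(\log q)$ nodes, so the copies have total size $O(N\log q)$ and total weight $O(W\log q)$. There are fewer than $h$ nodes, each using $O(hN/k)$ orthants. Hence the total number of faces is $O(h^2N/k)=O(N/q^3)$.

Let $A^*$ consist of the chains from Lemma 9 and all side copies of sources. Let $B^*$ consist of all side copies of sinks. By Lemma 8, the following subproblems form a splitting.

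1. *Each layer $A_j$, with the sinks of level $j$.* Lemma 3 b) solves these without loss, using $O(N\log^2q)$ edges in all.

2. *For each node and each of its faces, the face copies assigned to that face.* These problems are planar. Use the networks from Section 4.1 and Lemma 5, with $1/q$ in place of $\epsilon$. Together they have $O(N\log^2q)$ edges and loss $O(W(\log q)/q)$.

3. *The problems $(A,B^*)$ and $(A^*,B)$.* Each of $A^*$ and $B^*$ consists of $O(N/q^3)$ chains, which Lemma 4 reduces to $O(N/q^2)$ points. Now apply Lemma 10 to the first problem and its symmetric version to the second. Since $N>q^9$, the results have size $O(N/q)$, and their weight is $O(W\log q)$. These reductions use $O(N\log^2q)$ edges and have loss $O(W(\log q)/q)$.

Lemma 2 combines them into a $q$-step. $\square$

## 5 Four or More Dimensions

**Theorem 11** *Let $d\ge4$, and allow the implied constants to depend on $d$.*

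*a) Every weighted set of $n$ points has an $\epsilon$-embedding with $O(n\log^{d-3}n\,\log^2(\epsilon^{-1}\log n))$ edges.*

*b) For all sufficiently large $n$ there is a set of $n$ points with unit weights for which every $\frac1{64}$-embedding has*

$$\Omega\left(n\left(\frac{\log n}{\log\log n\cdot\log\log\log n}\right)^{\lfloor d/2\rfloor-1}\right)$$

*edges.*

**Proof of Theorem 11 a):** In the problem obtained from $V$ in Section 3, a source and a sink never agree in a coordinate. Build a balanced tree on the values of each of the first $d-3$ coordinates. For every choice of one internal node from each tree, take the sources lying in all the left subtrees and the sinks lying in all the right subtrees.

This is a splitting in which each point occurs at most $\Lambda=\lceil\lg 2n\rceil^{d-3}$ times. Within a subproblem, comparability depends only on the last three coordinates. Use the networks of Section 4 with $\epsilon/(2\Lambda)$ in place of $\epsilon$. $\square$

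Section 5.1 constructs the points for b), and Section 5.2 bounds the size of their embeddings.

### 5.1 Induced Matchings of Points and Boxes

A matching is *induced* if the graph has no other edges among its endpoints. The construction combines two known devices. Nearly orthogonal vectors produce the matchings, as in Fischer et al. [11]. Congruences with coprime moduli produce the boxes, as in low-discrepancy point sets [10] and Chazelle's range searching bound [9]. To make the two compatible, we encode the vectors in the constant terms of the moduli.

**Lemma 12** *Fix $r\ge2$, let $L$ be a sufficiently large power of $2$, and let $T=L^{r-1}$. There are disjoint antichains $A,B$ in $2r$-dimensional space, each of size $N$, with $\log N=O(L\log L\log\log L)$, such that the graph of comparable pairs in $A\times B$*

- *contains no $K_{2,2}$, and*
- *contains $T$ edge-disjoint induced matchings, each with at least $N/8$ edges.*

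**Proof:** Let $I=\{0,\ldots,L-1\}^{r-1}$, which is a group of order $T$ under bitwise exclusive or, $\oplus$.

*Vectors.* Let $\ell=2\lceil4\ln 2T\rceil$. Choose independent uniformly random homomorphisms $\chi_1,\ldots,\chi_\ell$ from $I$ to $\{\pm1\}$. For a fixed $k\ne0$ the values $\chi_e(k)$ are independent random signs. By Hoeffding's inequality their sum exceeds $\ell/2$ in absolute value with probability at most $2\exp(-\ell/8)\le1/T$. Hence we can fix a choice with

$$\Big|\sum_{e=1}^{\ell}\chi_e(k)\Big|\le\ell/2\qquad\text{for all }k\ne0.\tag{2}$$

Let $p$ be a prime with $2\ell<p\le4\ell$. For large $L$ we have $p>r^2+4$. All polynomials below are over $\mathbb F_p$.

*Moduli.* For $1\le i\le r$, call $x^2+ix+1$ and $x^2+ix-1$ the *$i$-factors*. For $i\ne i'$, an $i$-factor and an $i'$-factor are coprime. If their constant terms agree, their difference is a nonzero multiple of $x$, which divides neither. Otherwise a common root $\xi$ would give, say, $i=-\xi-\xi^{-1}$ and $i'=-\xi+\xi^{-1}$. Then $i^2-i'^2=4$ modulo $p$, and hence in the integers, which is impossible for positive $i,i'$.

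For each $e$ and each $i<r$, define polynomials $P_{e,i,0}=1,P_{e,i,1},\ldots,P_{e,i,L-1}$, each the previous one times an $i$-factor. Choose the factor so that $P_{e,i,c}(0)$ is the value of $\chi_e$ on the tuple with $c$ in position $i$ and zeros elsewhere. Let $P_{e,r,c}=(x^2+rx+1)^c$.

Put $M=(r-1)(L-1)$. For $k\in I$ let $k_r=M-k_1-\cdots-k_{r-1}$, and define

$$H_{e,k}=\prod_{i=1}^rP_{e,i,k_i}.$$

This polynomial is monic of degree $2M$, and $H_{e,k}(0)=\chi_e(k)$. For each $e$, coprimality shows that distinct $k$ give distinct polynomials.

*The graph.* A source of *type* $j\in I$ is a tuple $\alpha=(\alpha_1,\ldots,\alpha_\ell)$, where $\alpha_e$ has degree $2M$ and leading coefficient $\chi_e(j)$. By (2), distinct types differ in some leading coefficient. A sink of type $k\in I$ is a pair $(k,\beta)$, where $\beta$ is a tuple of $\ell$ polynomials of degree less than $2M$. Each side has $N=Tp^{2M\ell}$ vertices, which gives the bound on $\log N$.

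Join $\alpha$ to $(k,\beta)$ if $\alpha_e\equiv\beta_e\pmod{H_{e,k}}$ for all $e$. For $\alpha$ of type $j$ this says

$$\alpha_e=\beta_e+\chi_e(j)H_{e,k}\qquad\text{for all }e.\tag{3}$$

Thus every vertex has exactly one neighbor of each type.

Suppose distinct sources $\alpha,\alpha'$ are both joined to $(k,\beta)$ and $(k',\beta')$. Their types $j,j'$ differ, so $\chi_e(j)\ne\chi_e(j')$ for some $e$. By (3),

$$(\chi_e(j)-\chi_e(j'))H_{e,k}=\alpha_e-\alpha_e'=(\chi_e(j)-\chi_e(j'))H_{e,k'}.$$

Hence $k=k'$, and then $\beta=\beta'$. There is therefore no $K_{2,2}$.

*Coordinates.* Fix $i\le r$. Classify the sources by their residues $(\alpha_e\bmod P_{e,i,c})_{e=1}^{\ell}$. These partitions become finer as $c$ increases. Hence there is a numbering $\pi_i$ of the sources in which every class, for every $c$, is an interval.

By coprimality, $\alpha$ is joined to $(k,\beta)$ iff $\alpha_e\equiv\beta_e\pmod{P_{e,i,k_i}}$ for all $e$ and $i$. This is equivalent to $\pi_i(\alpha)\in[l_i,u_i]$ for every $i$, where the intervals depend only on the sink. Place the source and the sink at

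$$(\pi_1(\alpha),-\pi_1(\alpha),\ldots,\pi_r(\alpha),-\pi_r(\alpha))\quad\text{and}\quad(u_1,-l_1,\ldots,u_r,-l_r).$$

The comparable pairs are then exactly the edges, and the sources form an antichain. Each sink dominates $T\ge2$ sources, so it does not coincide with a source. Since there is no $K_{2,2}$, it is not dominated by another sink.

*Matchings.* For $s\in I$ and a tuple $\gamma$ of polynomials, let $\phi_s(\gamma)=\sum_e\chi_e(s)\gamma_e(0)\in\mathbb F_p$. Along an edge from type $j$ to type $k$, (3) gives

$$\phi_s(\alpha)-\phi_s(\beta)=\sum_e\chi_e(s\oplus j\oplus k).$$

As an integer, the sum is $\ell$ if $j\oplus k=s$. Otherwise it lies in $[-\ell/2,\ell/2]$, by (2).

Let $X_s$ be the sources with $\phi_s(\alpha)\in\{\ell,\ldots,3\ell/2-1\}$, and let $Y_s$ be the sinks with $\phi_s(\beta)\in\{0,\ldots,\ell/2-1\}$. Between these sets the difference is represented by an integer in $(\ell/2,3\ell/2)$. Since $p>2\ell$, it is not congruent to an integer in $[-\ell/2,\ell/2]$. Every edge between $X_s$ and $Y_s$ therefore has $j\oplus k=s$.

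It follows that these edges form an induced matching, and that different $s$ give disjoint matchings. Every sink in $Y_s$ is matched, since its neighbor of type $s\oplus k$ is in $X_s$. Finally, $\phi_s$ is a nonzero linear form in $\beta$, so $|Y_s|=N\ell/(2p)\ge N/8$. $\square$

### 5.2 Counting Edges

**Proof of Theorem 11 b):** Use Lemma 12 with $r=\lfloor d/2\rfloor$, adding a constant coordinate if $d$ is odd. Take $L$ as large as possible subject to $2N\le n$. Then

$$L=\Omega\big(\log n/(\log\log n\cdot\log\log\log n)\big).$$

Let $V$ consist of $\lfloor n/(2N)\rfloor$ translates of $A\cup B$ and enough single points to make $n$. Place them far apart in the direction $(1,-1,0,\ldots,0)$, so that different pieces are incomparable. The translates contain at least $n/2$ points. Combining corresponding matchings gives $T$ edge-disjoint induced matchings, each of size at least $n/32$.

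Let $G$ be a $\frac1{64}$-embedding. In one matching, let $X$ and $Y$ be the sources and sinks of the pairs not joined by a path in $G$. Since the matching is induced, E1 shows that there is no path from $X$ to $Y$. Proposition 1 gives $|X|=\kappa(X,Y)\le n/64$. Summing over the matchings, at least $Tn/64$ source-sink pairs are joined by paths.

It remains to show that added vertices give no saving, which is Nechiporuk's argument [14]. Take a path from a source $a$ to a sink $b$. Let $u$ be its last vertex before $b$ that is reachable from no source other than $a$, and let $v$ be the next vertex. The vertex $u$ exists because the sources form an antichain.

If $v=b$, then $v$ reaches no other sink. Otherwise $v$ is reachable from two sources, and the absence of $K_{2,2}$ again shows that $b$ is the only sink it reaches. Thus the edge $(u,v)$ determines both $a$ and $b$, and $G$ has at least $Tn/64$ edges. $\square$

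## 6 Final Comments

For two and three independent variables, the factor $\log n$ in the size of the condensed rendezvous dag can be replaced by $\log(1/\epsilon)$. With four, a factor of nearly $\log n$ remains even at constant error. With unit weights and $\epsilon<1/n$, Proposition 1 shows that an $\epsilon$-embedding is an order-embedding. Taking $\epsilon=1/(2n)$ in Theorems 6 and 11 a) recovers the bound $O(n\log^{d-1}n)$.

The error must be additive for any saving to be possible. If the weights are positive and $G$ omits a pair $u\le v$, then the indicator of the vertices reachable from $u$ has regression error zero on $G$ and positive error on $V$. With unit weights the same data has $L_\infty$ regression error $1/2$ on $V$, so the results do not extend to that metric.

Several questions remain open.

- For $d\ge5$ we have not determined the exponent of $\log n$, which lies between $\lfloor d/2\rfloor-1$ and $d-3$. The bounds in [7, 8] for $K_{2,2}$-free dominance graphs leave the same gap.
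- For $d=3$ the dependence on $\epsilon$ lies between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$. The argument in the Appendix shows that the upper bound is optimal if the condensed rendezvous dag is optimal in three dimensions.
- Our bounds concern size. We have shown only that construction takes polynomial time, so the immediate use is for fitting many sets of values on the same weighted points.
- We do not know whether linear size is possible for $d=3$ without added vertices.

## Appendix: Optimality in the Plane

Stout [15] proved that, for $s$ a power of 2, every order-embedding of the $s$-point bit-reversal set in the plane has at least $\frac12s\lg s$ edges. An $\epsilon$-embedding of many small translates of this set must be exact on most of them.

**Proposition 13** *For $1/n\le\epsilon\le1/8$ there is a set of $n$ points in the plane, with unit weights, for which every $\epsilon$-embedding has $\Omega(n\log(1/\epsilon))$ edges.*

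**Proof:** Let $s$ be the largest power of 2 not exceeding $1/(4\epsilon)$. Take $c=\lfloor n/s\rfloor$ mutually incomparable translates of the $s$-point bit-reversal set, and add incomparable single points to make $n$. Note that $c\ge n/(2s)\ge2\epsilon n$.

Let $G$ be an $\epsilon$-embedding. From each translate on which $G$ is not exact, choose distinct points $u\le v$ with no path from $u$ to $v$, and put $u$ in $X$ and $v$ in $Y$. By E1 there are no paths between translates, and hence none from $X$ to $Y$. Proposition 1 gives $|X|=\kappa(X,Y)\le\epsilon n$. Therefore $G$ is exact on at least $c/2$ translates.

For each of these, at least $\frac12s\lg s$ edges lie on paths between its points. No edge is counted for two translates, since that would give a path from one to the other. Thus $G$ has at least $\frac14cs\lg s\ge\frac18n\lg s$ edges. $\square$
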